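# Searching All Projections at Nearly the Simulation Cost of One in High-Dimensional Discrete Optimization via Simulation

Claude

*Autonomous unpublished manuscript*

This article studies the choice of projection in discrete optimization via simulation on a $d$-dimensional integer hyperbox. Projecting onto $r$ dimensions divides the solutions into regions, and the response of a region is the average of the objective over it. We assume only that the objective lies in $[0,1]$ and that replications are independent with variance at most one.

We propose the hashed projection search (HPS), which considers all boxes that restrict at most $r$ dimensions and contain at least a fraction $1/K$ of the solutions. With probability 0.95, it returns one whose response is within $\epsilon$ of the best, from a nonadaptive design of $O(r^4K\epsilon^{-2}\log(dK/\epsilon))$ replications. For fixed $r$ and $\epsilon$, its running time is nearly linear in $Kd$.

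When each dimension has $k$ values and $K=k^r$, we prove that a random sublattice, whose dimension does not depend on $d$, approximately reproduces the responses of all $\binom dr$ projections. The resulting HPS+ finds, with probability 0.9, an $\epsilon$-optimal projection under any criterion that is symmetric in the dimensions and 1-Lipschitz in the maximum norm of the responses. It uses $(K+\log d)/\epsilon^2$ replications, up to a factor polylogarithmic in $K/\epsilon$. For the smallest-response criterion, the two budgets are optimal up to such factors among nonadaptive procedures and among all procedures, respectively. Under the randomized Gap Exponential Time Hypothesis, a factor $r^{\Omega(r)}$ in the running time is unavoidable.

CCS Concepts: • **Theory of computation → Discrete optimization**; • **Computing methodologies → Modeling and simulation**

Additional Key Words and Phrases: high-dimensional discrete optimization via simulation, projection selection, factor screening, hashing

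## 1 INTRODUCTION

In **discrete optimization via simulation (DOvS)**, one minimizes the mean output of a stochastic simulator over a finite set of solutions. We take that set to be a hyperbox in the $d$-dimensional integer lattice, with $d$ large. The **projected Gaussian Markov improvement algorithm (pGMIA)** of Li and Song [2024] chooses $r$ dimensions, groups the solutions that agree on them into *regions*, and looks first for a region with a small average objective value. These averages are meaningful for any objective, with no need for an additive form or an active subspace. What they reveal, however, depends on which dimensions were chosen. Two situations illustrate the choice.

(i) In the 100-dimensional experiments of Li and Song, six dimensions form the upper layers of the search. There are more than $10^9$ ways to pick them.

(ii) Suppose each machine on a production line has a maintenance threshold, but only $r$ thresholds can be enforced while the others vary at random. Deciding which to enforce, and within what ranges, amounts to finding the region with the best average.

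Li and Song either draw the projection at random or rank the dimensions by marginal distance correlation. They remark that a joint choice would be preferable but calls for $\binom dr$ evaluations. They also suggest aggregating values when a dimension has many. Both of their rules can fail. If each dimension has $k$ values and the objective depends only on $x_1+\dots+x_r$ modulo $k$, with $r\ge2$, then each single coordinate is independent of the output. A random projection is then informative with probability $1/\binom dr$.

There is a natural benchmark for doing better. One projection has $K=k^r$ regions, and finding an $\epsilon$-best one takes order $K/\epsilon^2$ replications even when the projection is given [Mannor and Tsitsiklis 2004]. We ask how much more it costs to search every projection. Earlier work falls into three groups.

The first group *assumes structure*. It includes additive models [Kandasamy et al. 2015], sums of low-dimensional Gaussian Markov random fields [Avci et al. 2026], and embeddings designed for objectives with few active dimensions [Nayebi et al. 2019; Papenmeier et al. 2023]. Group screening similarly relies on sparse effects in a low-order model [Watson 1961; Bettonvil and Kleijnen 1997].

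The second group *searches a common sample*. A uniform design of size $O(K\epsilon^{-2}r\log(dk))$ estimates every region of every projection, but leaves $\binom dr$ projections to enumerate. Avoiding a $d^{\Omega(r)}$ search with such data would require a breakthrough on learning sparse parities with noise; see Gopalan et al. [2020]. Bump hunting [Friedman and Fisher 1999] searches for a good box greedily. For the related problem of finding Boolean certificates, Blanc et al. [2022] give an $O(2^rr\log d)$ upper bound and an $\Omega(2^r+r\log d)$ lower bound on the number of evaluations.

The third group *uses designed queries and Fourier analysis* on the Boolean cube. Gopalan et al. [2008] find a nearly best approximation depending on $r$ variables. De et al. [2019] estimate its accuracy with $2^r\,\mathrm{poly}(r/\epsilon)$ queries, independently of $d$. The closest work is Gopalan et al. [2020], who bound the number of minimal subcubes with an unusual average and list them using the algorithm of Kushilevitz and Mansour [1993]. For $k=2$, their approach already gives running times of the form $(r/\epsilon)^{O(r)}d^{O(1)}$, so tractability for fixed $r$ is not new. The Fourier route is expensive in simulation, however. A region that is better by $\epsilon$ may produce only coefficients of size $\epsilon/K$, and resolving one by a sample average takes order $K^2/\epsilon^2$ replications.

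In this article, we show that all projections can be searched at nearly the simulation cost of one, without enumerating them. For bounded objectives and bounded output variances, we obtain three results.

First, the ***hashed projection search* (HPS)** chooses the projection and the aggregation of values together. It finds an $\epsilon$-best box among those that restrict at most $r$ dimensions and have relative volume at least $1/K$. For fixed $r$ and $\epsilon$, its simulation budget and running time are both nearly linear in $K$. Neither depends on the number of values in a dimension (Theorem 4.1).

Second, when all dimensions have $k$ values, the HPS+ reduces the effect of $d$ on the budget to an additive logarithmic term. It does so for every symmetric Lipschitz selection criterion (Theorem 4.2). These include the joint distance covariance, whose maximizer is the projection that Li and Song wished to compute.

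Third, for the smallest-response criterion, both budgets are optimal in their classes up to factors polylogarithmic in $K/\epsilon$ (Theorem 5.1). Under a standard complexity hypothesis, the factor $r^{O(r)}$ in the running time of the HPS is necessary, and so is the factor $K^{O(r)}$ that the HPS+ spends on general criteria (Theorem 5.2).

Several ingredients are borrowed. Hashing with random signs, followed by a median, comes from Charikar et al. [2002]. Our sublattice is of the kind used by Nayebi et al. [2019] and Papenmeier et al. [2023]. Randomly grouping variables and hashing Fourier coefficients are standard in property testing [Fischer et al. 2004; Gopalan et al. 2011]. Focusing on regions in which every restriction matters follows Gopalan et al. [2020]. Our contribution is to hash the *regions themselves*, for an arbitrary objective, so that no Fourier coefficient is ever estimated.

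Section 2 formulates the two selection problems. Section 3 develops the estimators, and Section 4 presents the algorithms. Section 5 gives lower bounds, and Section 6 concludes. All proofs are in the appendices.

## 2 REGION-LAYER RESPONSES FOR DOVS

Let $\mathscr X=\prod_{i=1}^d\{0,\dots,k_i-1\}$ with all $k_i\ge2$, and write $[d]=\{1,\dots,d\}$. A replication at $x$ returns $Y(x)$ with mean $y(x)$.

**Assumption 1.** *Replications are independent, $0\le y(x)\le1$, and $\mathrm{Var}[Y(x)]\le1$ for all $x\in\mathscr X$.*

Throughout, $d\ge2$, $1\le r\le d$, $K\ge2$, and $0<\epsilon\le1/2$. Logarithms written $\log$ have base 2, and implied constants are absolute unless stated otherwise. Running time counts arithmetic operations and uniform random draws, and excludes time spent inside the simulator.

### 2.1 Best Region

A *region* is a box $R=\prod_iI_i$, where each $I_i$ is a nonempty set of consecutive values. Let $S(R)$ be the set of dimensions in which $I_i$ omits some value. The *response* $z(R)$ is the average of $y$ over $R$. For $A\subseteq[d]$, let $R^A$ be the region obtained by *releasing* the dimensions in $A$, that is, dropping their restrictions.

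Call $R$ *admissible* if $|S(R)|\le r$ and $|R|\ge|\mathscr X|/K$. Let $z^*$ be the smallest response of an admissible region. An admissible $R$ is *$\epsilon$-best* if $z(R)\le z^*+\epsilon$.

If all $k_i=k$ and $K=k^r$, then every region-layer node of the pGMIA is admissible, under every projection onto $r$ dimensions. Each admissible region is also a union of nodes of one projection. Hence $z^*$ is the best region-layer response over all projections. A smaller $K$ asks for the best aggregation of values as well.

### 2.2 Best Projection

For this problem, let all $k_i=k$ and $K=k^r$, and identify the values with the cyclic group $G=\mathbb Z_k$. We allow the output to have $q\ge1$ components, each satisfying Assumption 1. The norm $\|\cdot\|$ is the maximum absolute value over arguments and components.

For $S\subseteq[d]$, let $y_S(x)$ be the average of $y$ over the solutions that agree with $x$ on $S$. If $|S|\le r$, we regard $y_S$ as a *table* $G^r\to[0,1]^q$, adding dummy arguments when $|S|<r$. A *criterion* is a real function $\Psi$ of tables that is unchanged by permuting the $r$ arguments and satisfies
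$$|\Psi(T)-\Psi(T')|\le\|T-T'\|.$$
Let $\Psi^*=\min_{|S|=r}\Psi(y_S)$. A set $S$ of size $r$ is an *$\epsilon$-best projection* if $\Psi(y_S)\le\Psi^*+\epsilon$.

For $q=1$, examples are the smallest entry, which we denote by $\Psi_{\min}$, any other order statistic, and the negative of the variance of the table. The last selects the largest closed Sobol' index.

Distance correlation [Székely et al. 2007] also fits. Its denominator is the same for all sets of size $r$, so its maximizer is that of the squared distance covariance $\mathcal V^2$. Round an output in $[0,1]$ down to a multiple $\tilde Y$ of $1/q$, and use the components $\mathbf 1\{\tilde Y\le l/q\}$ for $0\le l<q$. Let $f_l$ be the table of component $l$ minus its mean. Writing $|\tilde Y-\tilde Y'|$ as a sum over thresholds gives
$$\mathcal V^2(X_S,\tilde Y)=-\frac2q\sum_l\mathrm E\big[\|X_S-X'_S\|_2\,f_l(X_S)f_l(X'_S)\big],$$
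where $X$ and $X'$ are independent and uniform. Thus $-\mathcal V^2/(8(k-1)\sqrt r)$ is a criterion, and rounding changes it by $O(1/q)$.

## 3 HASHED ESTIMATION OF REGION-LAYER RESPONSES

A *hash* $h$ assigns each dimension to an independent, uniformly chosen bucket. Given one value $u_b$ per bucket, write $u\circ h=(u_{h(i)})_{i\in[d]}$. We simulate at points $s+u\circ h$, where $s$ is a uniform random *shift*. The following parameters are used throughout:
$$\gamma=\frac{\epsilon}{4r},\qquad p=\frac1{20r},\qquad\beta=\frac p{500}.$$

### 3.1 Sketches

Let $\mathbb T=[0,1)$ with addition modulo one. A point $w\in\mathbb T^d$ represents the solution $(\lfloor k_iw_i\rfloor)_i$. Each region then becomes a product of arcs, and $z(\cdot)$ extends to all such products. Put
$$m=\left\lceil\frac{32r}{\beta\gamma^2}\right\rceil,\qquad n=\left\lceil\frac{256K}{\beta\gamma^2}\right\rceil,$$
and let $\delta$ be the largest power of $1/2$ with $4r\delta\le\gamma/8$.

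A *standard arc of level* $j\ge0$ is a nonempty half-open arc whose endpoints are multiples of $\delta2^{-j}$ and whose length is at most $\min(1,2^{1-j})$. An arc of length $\ell\in(2^{-j-1},2^{-j}]$ can be *rounded outward* to a standard arc of level $j$ and length at most $(1+4\delta)\ell$.

A *cell* consists of a set $B\subseteq[m]$ with $|B|\le r$ and standard arcs $E_b$, $b\in B$, whose levels sum to at most $\log K$. We identify it with $Q=\{u\in\mathbb T^m:u_b\in E_b\text{ for }b\in B\}$. There are at most $2^{j+1}/\delta^2$ standard arcs of level $j$, and at most $4/\delta^2$ of them contain a given point. Therefore there are at most $KM$ cells, and each point lies in at most $M$, where
$$M=\big(4(m+1)\delta^{-2}\log(2K)\big)^r=(r\epsilon^{-1}\log K)^{O(r)}.\tag{1}$$

Given $h:[d]\to[m]$, $s\in\mathbb T^d$, and $A\subseteq[d]$, a *sketch* makes $n$ independent replications. Replication $l$ draws $u^l$ uniformly from $\mathbb T^m$ and sets $w_i=s_i+u^l_{h(i)}$ for $i\notin A$. It draws $w_i$ afresh for $i\in A$ and observes the output $Y_l$ at $w$. For every cell, the sketch records
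$$\hat z(Q)=\frac1{n\,\mathrm{vol}(Q)}\sum_{l=1}^nY_l\,\mathbf 1\{u^l\in Q\}.$$

Suppose $R$ is admissible and $h$ is injective on $S(R)$. Let $Q(R)$ have $B=h(S(R))$, with $E_{h(i)}$ the outward rounding of $I_i-s_i$. This is a cell because $R$ has relative volume at least $1/K$.

**Lemma 3.1.** *Fix an admissible $R$ and a set $A$. Condition on any values of $(h(i),s_i)$, $i\in S(R)$, for which $h$ is injective on $S(R)$. Under Assumption 1,*
$$\Pr\big(|\hat z(Q(R))-z(R^A)|\ge\gamma/4\big)\le\beta.$$

See Appendix A.1 for the proof. The number of buckets depends on neither $d$ nor $K$, although each bucket may tie together many active dimensions.

### 3.2 Screening

A good cell does not tell us which dimensions in its buckets are responsible. We find them by releasing random groups. Let $A_0=\emptyset$, and let $A_1,\dots,A_L$ contain each dimension independently with probability $p$.

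Given numbers $\hat z_0,\dots,\hat z_L$, the *screening rule* flags test $t$ if $|\hat z_t-\hat z_0|>\gamma/2$. It selects each dimension that belongs to $A_t$ for more than $Lp/2$ flagged tests. Call $j\in S(R)$ *pivotal* for $R$ if $|z(R^{\{j\}})-z(R)|\ge\gamma$. Call test $t$ *accurate* for $R$ if $|\hat z_t-z(R^{A_t})|<\gamma/4$.

**Lemma 3.2.** *There is a constant $C_0$ with the following property. Let $L\ge C_0r\log d$, and fix $S$ with $|S|\le r$. With probability at least 0.99 over $A_1,\dots,A_L$, the following holds for every region $R$ with $S(R)=S$. If test 0 and all but at most $Lp/5$ of the other tests are accurate for $R$, then the selected set lies in $S$ and contains every pivotal dimension.*

The proof is in Appendix A.2.

### 3.3 A Sublattice That Preserves All Projections

Lemma 3.1 concerns one region at a time. With more buckets, but still a number independent of $d$, all projections are preserved at once. Work in the setting of Section 2.2, with $h:[d]\to[D]$ and $s$ uniform on $G^d$. For $A\subseteq[d]$, define
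$$F^A(u)=y_{[d]\setminus A}(s+u\circ h),\qquad u\in G^D.$$
Let $F_B^A$ be its average over the buckets outside $B$. We omit the superscript when $A=\emptyset$, so $F$ is the objective on a sublattice with $D$ coordinates.

**Theorem 3.3.** *For $\eta,\rho\in(0,1)$, there is a $D=(qK/(\eta\rho))^{O(1)}$, independent of $d$ and $y$, with the following property. Every $y:G^d\to[0,1]^q$ has a set $J\subseteq[d]$ with $r(|J|+1)\le\rho D$ such that:*

*(a) $\|y_S-y_{S\cap J}\|\le\eta$ whenever $|S|\le r$.*

*(b) For each fixed $A$, with probability at least $1-\rho$, the hash is injective on $J$ and*
$$\|F^A_B(u)-y_{J_B\setminus A}(s+u\circ h)\|\le\eta\quad\text{for all }u\text{ and all }|B|\le r,$$
*where $J_B=J\cap h^{-1}(B)$.*

Appendix A.3 gives the proof. Taking $A=\emptyset$, every projection of $y$ appears, approximately and up to shifts, as a projection of $F$. Conversely, $F$ has no spurious projections. The theorem does not say that $y$ is close to a function of few variables, which is false in general.

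## 4 HASHED PROJECTION SEARCH

Section 4.1 solves the best-region problem with a design fixed in advance. Section 4.2 uses a second stage of simulation to separate the effects of $K$ and $d$.

### 4.1 Algorithmic Details of HPS

Let $L=\lceil C_1r\log(dK/\epsilon)\rceil$ for a sufficiently large constant $C_1$.

**ALGORITHM 1: HPS**

1. Draw $h$, $s$, and $A_0,\dots,A_L$. For each $t$, compute the sketch $\hat z_t$ from $(h,s,A_t)$.
2. Compute $L$ validation sketches with $A=\emptyset$, each with its own independent hash and shift.
3. Start a list containing $\mathscr X$. For each cell $Q=(B,(E_b))$, apply the screening rule to $\hat z_0(Q),\dots,\hat z_L(Q)$. If $h$ maps the selected set bijectively onto $B$, restrict each selected $i$ to the longest run of consecutive values lying inside $s_i+E_{h(i)}$. List the resulting region if it is admissible.
4. Score each listed $R$ by the median of $\hat z(Q(R))$ over the validation sketches. A sketch whose hash is not injective on $S(R)$ contributes zero.
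5. Return a listed region with the smallest score.

Steps 3 to 5 use no simulation, so all replications can be run in parallel.

**Theorem 4.1.** *Under Assumption 1, for arbitrary $k_1,\dots,k_d$, the HPS returns an $\epsilon$-best region with probability at least 0.95. It uses*
$$O\big(r^4K\epsilon^{-2}\log(dK/\epsilon)\big)$$
*nonadaptive replications, and its running time is*
$$Kd\log d\cdot(r\epsilon^{-1}\log K)^{O(r)}.\tag{2}$$

The proof is in Appendix B.1. It rests on the fact that some nearly best region has only pivotal dimensions, so screening recovers that region from its cell.

### 4.2 HPS+: Two-Stage Extension of HPS

We return to the setting of Section 2.2. The HPS+ first chooses the best set of *buckets*, without learning which dimensions they stand for. It then identifies dimensions for that set alone.

A criterion may depend on the order of the values, which the shift disturbs. We undo the shift by comparing three sublattices. Let $\eta=\gamma/20$ and $\rho=10^{-5}r^{-2}$, and take $D$ from Theorem 3.3. Estimates below are medians of sample means, clipped to $[0,1]$, with sample sizes given in Appendix B.2.

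**ALGORITHM 2: HPS+**

0. If $d\le D$, estimate all $\binom dr$ tables to within $\eta$ from one uniform sample, and return the best projection.
1. Draw $h$ and independent shifts $s,s'$. For the shifts $s$, $s'$, and $s+s'$, estimate all tables $F_B$ with $|B|=r$ to within $\eta$. Call the estimates $\hat F_B$, $\hat F'_B$, and $\hat F''_B$.
2. For each $B$, find $\hat c\in G^B$ minimizing $\|\hat F''_B-\hat F'_B(\cdot+\hat c)\|$, and set $\hat T_B=\hat F_B(\cdot-\hat c)$. Choose $B$ minimizing $\Psi(\hat T_B)$.
3. Draw fresh sets $A_0,\dots,A_{L'}$ with $L'=\lceil C_0r\log d\rceil$. For each $b\in B$, find the node $v^b$ and component at which $\hat F_B$ differs most from its average over argument $b$. Estimate that component of $F^{A_t}_B(v^b)$ for every $t$, and apply the screening rule.
4. Take the union of the selected sets, and complete it to size $r$ with uniformly chosen dimensions. If the union is too large, return any projection.

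For $\Psi_{\min}$, we avoid the enumerations. If $d\le D$, run the HPS on $y$ and return $r$ dimensions that include those it restricts. Otherwise, replace Steps 1 and 2 by running the HPS on $F$ with accuracy $\epsilon/4$. Let $B$ be $r$ buckets that include those it restricts, and estimate the single table $F_B$ to within $\eta$.

**Theorem 4.2.** *Let all $k_i=k$ and $K=k^r$, and let each of the $q$ output components satisfy Assumption 1. For every criterion, the HPS+ returns an $\epsilon$-best projection with probability at least 0.9, using*
$$O\big(r^5\epsilon^{-2}\,[\,K\log(qK/\epsilon)+\log d\,]\big)$$
*replications. It needs $(qK/\epsilon)^{O(r)}d\log d$ operations and evaluations of $\Psi$. For $\Psi_{\min}$, its running time is bounded by (2).*

See Appendix B.2 for the proof. Since $r\le\log K$, the budget is $(K+\log d)/\epsilon^2$ up to a factor polylogarithmic in $qK/\epsilon$. In particular, the bound does not increase in order until $d$ is exponential in $K$.

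## 5 LOWER BOUNDS

In this section, all $k_i=k$, $K=k^r$, and $q=1$.

### 5.1 Simulation Budget

**Theorem 5.1.** *Let $d\ge3$, $r<d$, and $\epsilon\le1/12$. Suppose a procedure uses at most $N$ replications. Suppose also that, for every objective with Bernoulli outputs, it returns with probability at least 0.9 an $\epsilon$-best region, or an $\epsilon$-best projection for $\Psi_{\min}$. Then*
$$N=\Omega\big((K+\log d)/\epsilon^2\big).$$
*If the procedure is nonadaptive, then $N=\Omega(K\log d/\epsilon^2)$.*

The proof, in Appendix C.1, is a standard change-of-measure argument. It shows that the additive budget of the HPS+ cannot be attained without adaptivity.

### 5.2 Computation

We use the randomized **Gap Exponential Time Hypothesis (Gap-ETH)** [Dinur 2016; Manurangsi and Raghavendra 2017]. It concerns 3-CNF formulas with $N$ variables and $O(N)$ clauses. It asserts that, for some $c,\kappa>0$, no randomized $O(2^{cN})$-time algorithm distinguishes satisfiable formulas from those in which every assignment violates at least a fraction $\kappa$ of the clauses.

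**Theorem 5.2.** *Assume randomized Gap-ETH, and let $\epsilon=1/4$. The following hold even for deterministic binary outputs computable in polynomial time.*

*(a) For $k=2$, no procedure finds an $\epsilon$-best region with probability 0.9 in time $r^{o(r)}d^{O(1)}$.*

*(b) When $k$ is part of the input and the criterion is a given order statistic, no procedure finds an $\epsilon$-best projection with probability 0.9 in time $f(r)K^{o(r)}d^{O(1)}$, for any computable $f$.*

Appendix C.2 contains the proof. Part (a) excludes a running time polynomial in $K$ and $d$, and it matches (2) up to the constant in the exponent. Part (b) shows that the nearly linear dependence on $K$ in (2) cannot extend to all criteria.

## 6 CONCLUSIONS

Choosing a projection jointly appears to require a comparison of $\binom dr$ models. For bounded objectives and bounded variances, that comparison needs little more simulation than a single projection, and a running time nearly linear in $d$. The aggregation of values can be chosen along with the best region. The HPS can also be run again inside the region it returns, which yields the next layer of a multi-layer search.

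The guarantees concern regions and projections. They do not locate the global optimum, which under Assumption 1 may be hidden at a single solution. Accuracy is additive on the scale of the objective's range, so an objective whose low-dimensional averages are all nearly flat calls for a small $\epsilon$. The constants and powers of $r$ have not been optimized, and we have not tested the algorithms numerically. It remains open whether the additive budget of the HPS+ extends to aggregated regions.

## A PROOFS FOR SECTION 3

For a frequency vector $\alpha$, let $|\alpha|$ be the size of its support, and define $h_*\alpha$ by $(h_*\alpha)_b=\sum_{i:h(i)=b}\alpha_i$. The characters of $\mathbb T^d$ and of $G^d$ satisfy
$$\chi_\alpha(s+u\circ h)=\chi_\alpha(s)\,\chi_{h_*\alpha}(u).\tag{3}$$

### A.1 Proof of Lemma 3.1

Write $S=S(R)$, $Q=Q(R)$, and $B=h(S)$. Let $C\subseteq\mathbb T^d$ restrict each $i\in S$ to $s_i+E_{h(i)}$. The conditioning fixes $C$. It contains $R$, and each of its sides is longer by a factor of at most $1+4\delta$. Hence $R^A$ fills at least a fraction $1-4r\delta$ of $C^A$, and
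$$|z(C^A)-z(R^A)|\le4r\delta\le\gamma/8.\tag{4}$$

Given $(h,s)$, the estimator $\hat z(Q)$ has mean $W=\mathrm E[y(w)\mid u\in Q]$. Since $\mathrm E[Y(x)^2]\le2$ and $\mathrm{vol}(Q)\ge1/K$, its variance is at most $2K/n$. We claim that
$$\mathrm E\big(W-z(C^A)\big)^2\le\frac r{4m}.\tag{5}$$

Fix $v\in\prod_{b\in B}E_b$, and let $U=[d]\setminus(S\cup A)$. Define $g:\mathbb T^U\to[0,1]$ from $y$ by setting $w_i=s_i+v_{h(i)}$ for $i\in S\setminus A$ and averaging over the dimensions in $A$. Put
$$\mu(v)=\int g,\qquad W(v)=\mathrm E_u\big[g((s+u\circ h)_U)\mid u_B=v\big].$$
Averaging $\mu(v)$ and $W(v)$ over $v$ gives $z(C^A)$ and $W$. By Jensen's inequality, it suffices to bound $\mathrm E(W(v)-\mu(v))^2$ by $r/(4m)$.

By (3), the Fourier coefficient of $W(v)$, as a function of $s_U$, is $\hat g(\alpha)\,\mathrm E[\chi_{h_*\alpha}(u)\mid u_B=v]$. The second factor has modulus one if $h_*\alpha$ is supported in $B$, and is zero otherwise. Parseval's identity gives
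$$\mathrm E\big(W(v)-\mu(v)\big)^2=\sum_{\alpha\ne0}|\hat g(\alpha)|^2\,\Pr(\operatorname{supp}h_*\alpha\subseteq B).$$

For $\alpha\ne0$, choose $i$ with $\alpha_i\ne0$ and reveal $h(i)$ last. If the sum of the other contributions is supported in $B$, the event requires $h(i)\in B$. Otherwise that sum is nonzero at some $b\notin B$, and the event requires $h(i)=b$. Its probability is therefore at most $r/m$. Since $\mathrm{Var}(g)\le1/4$, (5) follows.

The mean squared error of $\hat z(Q)$ about $z(C^A)$ is thus at most $2K/n+r/(4m)\le\beta\gamma^2/64$. Markov's inequality and (4) finish the proof. ∎

### A.2 Proof of Lemma 3.2

For $j\in S$, the number of tests with $A_t\cap S=\{j\}$ is binomial with mean at least $0.95Lp$. For $i\notin S$, the number with $i\in A_t$ and $A_t\cap S\ne\emptyset$ is binomial with mean at most $0.05Lp$. By Chernoff bounds, all counts of the first kind are at least $0.8Lp$ and all of the second kind are at most $0.2Lp$, except with probability $de^{-\Omega(Lp)}$. This is at most 0.01 for large $C_0$.

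Suppose these bounds hold and test 0 is accurate. An accurate test with $A_t\cap S=\emptyset$ is not flagged. An accurate test with $A_t\cap S=\{j\}$ is flagged if $j$ is pivotal. Hence a pivotal dimension belongs to at least $0.6Lp$ flagged tests, and a dimension outside $S$ belongs to at most $0.4Lp$. ∎

### A.3 Proof of Theorem 3.3

We use the following hypercontractive inequality [O'Donnell 2014, Theorem 10.21]. If $f$ on $G^d$ is a sum of functions that each depend on at most $r$ coordinates, then under the uniform distribution,
$$\mathrm E|f|^4\le(9k)^r\big(\mathrm E|f|^2\big)^2.\tag{6}$$
The complex case follows from the real case by the triangle inequality for $(\operatorname{Re}f)^2+(\operatorname{Im}f)^2$ in $L^2$. Set
$$\tau^2=\frac\rho{4q}(9k)^{-r}\Big(\frac\eta{2K}\Big)^4,\qquad D=\left\lceil\frac{32q^2r^2}{\rho\tau^4}\right\rceil.$$
Because $9^r\le K^4$, this $D$ has the stated order.

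Call $\alpha$ *heavy* if $|\alpha|\le r$ and $|\hat y(\alpha)|\ge\tau$ for some component. Let $J$ be the union of the supports of the heavy frequencies. Parseval's identity gives $|J|\le qr/\tau^2$, so $r(|J|+1)\le\rho D$.

For (a), each component of $y_S-y_{S\cap J}$ is a sum of at most $K$ Fourier terms, none of them heavy. Its absolute value is at most $K\tau\le\eta$.

For (b), the hash fails to be injective on $J$ with probability at most $|J|^2/(2D)\le\rho/4$. Fix a component. The Fourier expansion of $y_{[d]\setminus A}$ consists of the terms of $y$ whose supports avoid $A$. Those supported in $J$ sum to $y_{J\setminus A}$. When $h$ is injective on $J$, their contribution to $F_B^A(u)$ is exactly $y_{J_B\setminus A}(s+u\circ h)$.

By (3), the remaining terms contribute $\sum_\xi(a_\xi+e_\xi)\chi_\xi(u)$ to $F^A$. Here $a_\xi$ sums $\hat y(\alpha)\chi_\alpha(s)$ over the remaining $\alpha$ with $h_*\alpha=\xi$ and $|\alpha|\le r$, and $e_\xi$ is the corresponding sum with $|\alpha|>r$. Averaging outside $B$ leaves at most $K$ frequencies, all with $|\xi|\le r$. It therefore suffices to bound every such $|a_\xi|$ and $|e_\xi|$ by $\eta/(2K)$.

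*High orders.* Let $|\alpha|>r$. Set aside $r+1$ coordinates of its support, and hash the others first. If their sum has more than $2r+1$ nonzero entries, then $|h_*\alpha|>r$. Otherwise, $|h_*\alpha|>r$ whenever the last $r+1$ coordinates fall in distinct buckets outside the support of that sum. Hence
$$\Pr(|h_*\alpha|\le r)\le\frac{(r+1)(3r+1)}D\le\frac{8r^2}D.$$
Orthogonality in $s$ gives $\mathrm E\sum_{|\xi|\le r}|e_\xi|^2\le8r^2/D$.

*Low orders.* Given $h$, inequality (6) applies to each $a_\xi$ as a function of $s$. For $\alpha\ne\alpha'$, we have $\Pr(h_*\alpha=h_*\alpha')\le1/D$, by revealing last a coordinate at which they differ. Summing over the remaining low-order frequencies, none of which is heavy,
$$\mathrm E\sum_\xi|a_\xi|^4\le(9k)^r\sum_{\alpha,\alpha'}|\hat y(\alpha)|^2|\hat y(\alpha')|^2\Pr(h_*\alpha=h_*\alpha')\le(9k)^r\Big(\tau^2+\frac1D\Big).$$

By Markov's inequality and a union bound over components, one of the required bounds fails with probability at most
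$$q\Big(\frac{2K}\eta\Big)^2\frac{8r^2}D+q\Big(\frac{2K}\eta\Big)^4(9k)^r\,2\tau^2\le\frac\rho4+\frac\rho2.$$
Adding the probability of a collision on $J$ proves (b). ∎

## B PROOFS FOR SECTION 4

### B.1 Proof of Theorem 4.1

Let $R^\circ$ minimize $z(R)+\gamma|S(R)|$ over admissible regions, and put $S=S(R^\circ)$. Then $z(R^\circ)\le z^*+r\gamma$. Releasing a dimension preserves admissibility, so every $j\in S$ is pivotal for $R^\circ$.

*A good region is listed.* The hash in Step 1 is injective on $S$ except with probability $r^2/(2m)<0.01$. Condition on injectivity, and let $Q=Q(R^\circ)$. By Lemma 3.1, each $\hat z_t(Q)$ is inaccurate for $R^\circ$ with probability at most $\beta$. Thus test 0 is inaccurate with probability below 0.01. By Markov's inequality, more than $Lp/5$ other tests are inaccurate with probability at most $5\beta/p=0.01$. Lemma 3.2 now shows that the rule selects exactly $S$ at $Q$, with total failure probability at most 0.04.

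For $i\in S$, the arc $s_i+E_{h(i)}$ contains the side $I_i$ of $R^\circ$ and is less than twice as long. Its longest run of values therefore contains $I_i$. The region $R'$ formed from $Q$ satisfies $R^\circ\subseteq R'\subseteq C$, with $C$ as in Appendix A.1. Hence $R'$ is admissible and $z(R')\le z(R^\circ)+\gamma/8$.

*The scores are accurate.* The list is independent of the validation sketches. For a listed $R$, each of them gives an estimate within $\gamma/4$ of $z(R)$ with probability at least 0.98, by Lemma 3.1 and the collision bound. By Hoeffding's inequality, the median fails to be this close with probability at most $e^{-L/3}$. By (1), $(KM+1)e^{-L/3}\le0.01$ for large $C_1$. With probability at least 0.95, the returned region therefore has response at most
$$z(R')+\gamma/2\le z^*+(r+1)\gamma\le z^*+\epsilon.$$

*Cost.* There are $2L+1$ sketches of $n=O(r^3K/\epsilon^2)$ replications each. A replication takes $O(d)$ operations to generate and $O(rM)$ to record. Screening takes $O(Ld)$ operations per cell, and scoring takes $O(Lr)$ per listed region. The total is $O(Ln(d+rM)+KMLd)$, which is bounded by (2). ∎

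### B.2 Proof of Theorem 4.2

*Sample sizes.* For a variable of variance at most $V$, the median of $O(\log(1/\pi))$ sample means, each of size $O(V/a^2)$, has error below $a$ with probability at least $1-\pi$. For uniform $u$, the variable $KY\mathbf 1\{u_B=v\}$ has mean $F_B(v)$ and variance at most $2K$. One sample of size
$$O\big(K\eta^{-2}\log(qKD^r)\big)=O\big(r^3K\epsilon^{-2}\log(qK/\epsilon)\big)$$
per shift therefore makes all estimates in Step 1 accurate to $\eta$, with probability at least 0.99.

The same calculation proves the theorem when $d\le D$. For $\Psi_{\min}$ in that case, use Theorem 4.1 and the fact that $\min y_S\le z(R)$ whenever $S\supseteq S(R)$.

Now let $d>D$. In Step 3, require each estimate to have error below $\gamma/5$ with probability at least $1-\rho$. That step then uses $O(r^4\epsilon^{-2}\log(2r)\log d)$ replications.

*Choice of buckets.* Each of the three shifts is uniform and independent of $h$. Thus Theorem 3.3(b) with $A=\emptyset$ holds for all three, except with probability $3\rho$. Assume this event and the accuracy of Step 1.

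Let $T_B(v)=y_{J_B}(v\circ h)$ for $v\in G^B$. This is the table of $J_B$, with its arguments permuted. Let $c_b=s_j$ if $b=h(j)$ for some $j\in J$, and $c_b=0$ otherwise. Define $c'$ from $s'$ in the same way. The three estimates are within $2\eta$ of
$$T_B(\cdot+c),\qquad T_B(\cdot+c'),\qquad T_B(\cdot+c+c'),$$
respectively. The minimum in Step 2 is at most $4\eta$, as the choice $\hat c=c$ shows. Hence $\|T_B(\cdot+c+c')-T_B(\cdot+\hat c+c')\|\le8\eta$. Translation preserves the norm, so $\|\hat T_B-T_B\|\le10\eta$.

Let $S^*$ be an optimal projection. Since $D\ge|J|+r$, some $B^*$ of size $r$ has $J_{B^*}=S^*\cap J$. By Theorem 3.3(a), $\Psi(T_{B^*})\le\Psi^*+\eta$. The chosen $B$ therefore satisfies $\Psi(y_{J_B})\le\Psi^*+21\eta$.

In the variant for $\Psi_{\min}$, Theorem 4.1 gives $\min F_B\le\min F_{B^*}+\epsilon/4$, except with probability 0.05. Then $\min y_{J_B}\le\Psi^*+\epsilon/4+3\eta$. Since $\eta\le\epsilon/80$, in both cases the set $S=J_B$ satisfies
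$$\Psi(y_S)\le\Psi^*+\epsilon/3.\tag{7}$$

*Identification of dimensions.* Let $R_b$ be the region that fixes each $j\in S$ at $s_j+v^b_{h(j)}$. The sets $A_t$ are independent of $(h,s)$, so Theorem 3.3(b) fails for a given $A_t$ with probability at most $\rho$. That statement is uniform over buckets and nodes, so it covers the data-dependent pair $(B,v^b)$. When it holds and the sampling error is below $\gamma/5$, test $t$ is accurate for $R_b$ in the chosen component, because $\eta+\gamma/5=\gamma/4$.

Each test thus fails one of these two conditions with probability at most $2\rho$. By Markov's inequality, the accuracy hypothesis of Lemma 3.2 fails at one of the $r$ nodes with probability at most $r(2\rho+10\rho/p)<0.01$. The set $S$ is independent of the $A_t$, so the event in Lemma 3.2 fails with probability at most 0.01. Outside these failures, the union $\hat S$ of the selected sets lies in $S$ and contains every dimension pivotal for some $R_b$.

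Suppose $j\in S$ has $\|y_S-y_{S\setminus\{j\}}\|\ge\gamma+8\eta$, and put $b=h(j)$. Step 3 knows this difference, up to the shift, to within $4\eta$. At the chosen node and component, the true difference is therefore at least $\gamma$ in absolute value, so $j\in\hat S$.

Every $j\in S\setminus\hat S$ consequently has $\|y_S-y_{S\setminus\{j\}}\|\le2\gamma$. Averaging does not increase the norm, so removing these dimensions one at a time gives
$$\|y_S-y_{\hat S}\|\le2r\gamma=\epsilon/2.\tag{8}$$

The dimensions added in Step 4 avoid $J$ except with probability $r|J|/(d-r)\le2\rho$. In that case they change the table by at most $\eta$, by Theorem 3.3(a). With (7) and (8), the returned projection has criterion value at most $\Psi^*+\epsilon/3+\epsilon/2+\eta<\Psi^*+\epsilon$. The total failure probability is at most $0.08+5\rho<0.1$.

*Cost.* The sample sizes above give the stated budget. The call to the HPS adds $O(r^4K\epsilon^{-2}\log(DK/\epsilon))$ replications, which is within that budget. Enumerating at most $D^r$ sets and $K$ shifts for each takes $(qK/\epsilon)^{O(r)}$ operations. Generating a replication takes $O(d)$, and screening takes $O(rL'd)$ in total. For $\Psi_{\min}$, the enumeration is replaced by the HPS in at most $d$ dimensions, which gives (2). ∎

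## C PROOFS FOR SECTION 5

### C.1 Proof of Theorem 5.1

Put $\Delta=3\epsilon\le1/4$. For a region $R$ that fixes exactly $r$ coordinates, let $P_R$ be the law of the procedure's history under $y=1/2-\Delta\mathbf 1_R$. Let $P_0$ be its law under $y\equiv1/2$. Every other admissible region has at most half of its solutions in $R$, so its response exceeds $z(R)$ by at least $\Delta/2>\epsilon$. Success in either problem therefore identifies $S(R)$.

Let $N_R$ count the replications in $R$. The Kullback–Leibler divergence between Bernoulli laws with means $1/2$ and $1/2-\Delta$ is at most $6\Delta^2$ in either direction. By the chain rule,
$$\mathrm{KL}(P_0\|P_R)\le6\Delta^2\,\mathrm E_0N_R,\qquad\mathrm{KL}(P_R\|P_0)\le6\Delta^2\,\mathrm E_RN_R.$$

Some set $S$ of size $r$ is reported with probability at most $1/2$ under $P_0$. One of its $K$ nodes $R$ has $\mathrm E_0N_R\le N/K$. Pinsker's inequality gives $6\Delta^2N/K\ge2(0.4)^2$, so $N=\Omega(K/\epsilon^2)$.

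Next, draw $R$ uniformly. The mutual information between $R$ and the history is at most the average of $\mathrm{KL}(P_R\|P_0)$. This is at most $6\Delta^2N$ in general. For a nonadaptive procedure it is at most $6\Delta^2N/K$, because each design point then lies in $R$ with probability $1/K$. By Fano's inequality, the information is at least $0.9\ln\binom dr-\ln2$. This is $\Omega(\log d)$ because $\binom dr\ge d\ge3$. Both claims follow. ∎

### C.2 Proof of Theorem 5.2

**(a)** Constants in this proof may depend on those in Gap-ETH. The linear-size reduction of Papadimitriou and Yannakakis [1991] preserves satisfiability and a constant gap, and makes each variable occur in a bounded number of clauses.

Encode true as $+1$ and false as $-1$. A clause with literals $l_1,l_2,l_3$ holds exactly when $l_1+l_2+l_3+t_1+t_2=1$ for some $t_1,t_2\in\{\pm1\}$. Missing literals are replaced by $-1$. We obtain equations
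$$\sum_vc_{jv}\sigma_v=c_j$$
in $N$ variables $\sigma_v\in\{\pm1\}$. Each equation has at most five nonzero coefficients, all $\pm1$, and an integer right side with $|c_j|\le3$. Each variable occurs in at most $\omega=O(1)$ equations. For some $\kappa>0$, no randomized $2^{o(N)}$-time algorithm distinguishes solvable systems from those in which every assignment violates at least $\kappa N$ equations.

We group logarithmically many variables together, as is usual for such bounds [Lokshtanov et al. 2018]. Let $\ell=\lfloor\frac14\log N\rfloor$. Color the variables with $4\omega+1$ colors so that no equation repeats a color. Split each color class into groups of size $\ell$, padding with unused variables. There are $r=N/\ell+O(1)$ groups, and no equation contains two variables of one group.

Create a dimension $x_{g,\sigma}\in\{\pm1\}$ for each group $g$ and each assignment $\sigma\in\{\pm1\}^g$, so that $d=r2^\ell$. For $v\in g$, put $\Lambda_v(x)=\sum_\sigma\sigma_vx_{g,\sigma}$. With $\lambda=3\omega\ell$, define a polynomial on $\mathbb R^d$ by
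$$P(x)=\sum_j\Big(\sum_vc_{jv}\Lambda_v(x)-c_j\Big)^2+\lambda\sum_g\Big(\sum_\sigma x_{g,\sigma}-1\Big)^2.$$
The coefficient of $x_{g,\sigma}^2$ is $\lambda$ plus the number of equations meeting $g$. Call it $a_g$, and note that $\lambda\le a_g\le\lambda+\omega\ell$. Set
$$H=P-(2^\ell-1)\sum_ga_g,\qquad y(x)=\mathbf 1\{H(x)>\kappa N/2\}.$$

Describe a region $R$ by $w\in\{0,\pm1\}^d$, with zeros in its free dimensions. Let $n_g$ count the fixed dimensions of group $g$. Then
$$\mathrm E[H\mid R]=P(w)-\sum_g(n_g-1)a_g.\tag{9}$$
If the system has a solution, fix in each group the dimension representing that solution at $+1$. Then (9) equals zero.

Suppose instead that every assignment violates $\kappa N$ equations. Let $R$ be admissible, and let $\nu$ groups have $n_g=0$. Since $\sum_gn_g\le r$, we have $\sum_g(n_g-1)^+\le\nu$. It follows that $\sum_g(n_g-1)a_g\le\nu\omega\ell$ and that at most $2\nu$ groups have $n_g\ne1$.

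On the other groups, the values $\Lambda_v(w)$ form a partial $\pm1$ assignment. At least $\kappa N-2\nu\omega\ell$ equations lie wholly in those groups and are violated, and each contributes at least one to $P(w)$. Each group with $n_g=0$ contributes $\lambda$. Thus (9) is at least
$$\kappa N-2\nu\omega\ell+\lambda\nu-\nu\omega\ell=\kappa N.$$

Flipping one coordinate changes $P$ by $O(\ell2^\ell)$. By the Efron–Stein inequality, the variance of $H$ in any region is $O(d\ell^24^\ell)=O(N^{7/4}\log N)=o(N^2)$. Chebyshev's inequality gives $z^*=o(1)$ in the solvable case and $z^*=1-o(1)$ in the other. Sampling within a $1/4$-best region distinguishes the two cases. Finally, $r\log r=O(N)$ and $d=N^{O(1)}$, so time $r^{o(r)}d^{O(1)}$ would be $2^{o(N)}$.

**(b)** Under the Exponential Time Hypothesis, a $t$-clique in a graph on $N$ vertices cannot be found in time $f(t)N^{o(t)}$ [Chen et al. 2006]. That reduction also applies to randomized algorithms, and randomized Gap-ETH implies the randomized form of the hypothesis.

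Given a graph and $2\le t\le N$, let $k=\lceil N^{2/(t-1)}\rceil$ and $r=2t$. Use $t$ address dimensions $a_1,\dots,a_t$ and one dimension $x_v$ for each vertex. Give each edge a distinct address with $\sum_ia_i=0$ in $G$, which is possible because $k^{t-1}\ge N^2$. Let $y=0$ if $a$ is the address of an edge $uv$ and $x_u=x_v$. Let $y=1$ otherwise.

If $S$ omits an address dimension, every entry of $y_S$ is at least $1-1/k\ge1/2$. Otherwise, $S$ consists of the address and a set $U$ of $t$ vertices. Each edge inside $U$ then produces exactly $k^{t-1}$ zero entries, and all other entries are at least $1/2$.

Take $\Psi$ to be the $\binom t2k^{t-1}$-th smallest entry. It is zero when $S$ consists of the address and a clique, and at least $1/2$ otherwise. A $1/4$-best projection therefore reveals a $t$-clique whenever one exists. Since $K=k^{2t}\le4^tN^8$ and $d=N+t$, the stated running time would contradict the clique bound. ∎
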